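\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\w}{\hat{w}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Approximation Schemes for the Biased Traveling Salesman Problem with a Fixed Number of Classes in Doubling and Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the biased traveling salesman problem (BTSP), the points of a metric space are divided into $k$ classes. An edge within a class costs its length, while an edge between classes may cost arbitrarily more. The best published approximation ratios are $2\alpha+\varepsilon$ for $k=2$ and $\alpha k+1$ for fixed $k$, where $\alpha<3/2$ is the ratio for the metric TSP. Neither bound falls below $2$ even if $\alpha$ is replaced by $1$. We prove that, for every fixed $k$, the BTSP has a deterministic polynomial-time approximation scheme (PTAS) in metrics of fixed doubling dimension, including Euclidean spaces of fixed dimension. The result holds even if an edge within a class may cost anything between its length and a fixed multiple of its length, so the triangle inequality need not hold within any class. When edges within a class cost exactly their length and $k$ is fixed, we also give a PTAS for arbitrary point sets in planar graphs and for full vertex sets of graphs excluding a fixed minor. Unless $\mathrm{P}=\mathrm{NP}$, the bounds on the number of classes and on the distortion within a class cannot be removed. The ratio for arbitrary metrics remains open.
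\end{abstract}

\begin{IEEEkeywords}
Approximation schemes, doubling metrics, minor-free graphs, partitioned networks, traveling salesman problems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} traveling salesman problem (TSP) takes a set $V$ of $N\ge3$ points, with a symmetric non-negative cost on each pair. It asks for a cheapest \emph{tour}, that is, a Hamiltonian cycle on $V$. How well it can be approximated depends on what is assumed about the costs.

\subsection{Background and Motivation}

Arbitrary costs admit no constant ratio unless $\mathrm{P}=\mathrm{NP}$~\cite{SG}. Metric costs admit a ratio $\alpha$ slightly below $3/2$~\cite{KKG}. Metrics of low dimension admit a polynomial-time approximation scheme (PTAS), meaning a ratio $1+\varepsilon$ for every fixed $\varepsilon>0$~\cite{Arora,Mitchell,BGK}.

The biased TSP (BTSP) of Mohan, Ramani, and Mishra~\cite{MRM} lies between the first two settings. The points of a metric space are divided into $k$ classes, and each edge between two classes carries its own arbitrary surcharge. They obtained the ratio $7/2$ for $k=2$. Zhao, Duong, Hong, and Shin~\cite{ZDHS} improved it to $2\alpha+\varepsilon$. They highlighted two questions: whether the BTSP can be approximated as well as the metric TSP, and what happens with more than two classes. The ratio $\alpha k+1$ for every fixed $k$ was obtained in~\cite{ZSKZHS}.

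The applications proposed in these papers include drilling circuit boards with tool changes and routing across terrestrial, aerial, and satellite tiers. Their underlying metrics have dimension two or three. For such instances, matching the metric TSP means finding a PTAS. The known analyses cannot provide one, because they charge each class separately against the whole optimal tour.

The known geometric schemes do not apply either. They divert the tour through auxiliary points and shortcut it at the end. In the BTSP, a shortcut may create a very expensive edge between two classes. Moving one end of a cheap edge to a nearby point may do the same. The cheap edges between classes form an arbitrary graph that the geometry does not reveal.

\subsection{Contributions}

We answer both questions for doubling and minor-free metrics. Call the costs \emph{$(k,\tau)$-biased} if there are at most $k$ classes, every edge costs at least its length, and every edge within a class costs at most $\tau$ times its length. The BTSP is the case $\tau=1$.

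\subsubsection{A PTAS in Doubling Metrics}
For all fixed $k$ and $\tau$, there is a deterministic PTAS for $(k,\tau)$-biased costs over metrics of fixed doubling dimension (Theorem~\ref{thm:main}). Apart from these constants, the algorithm needs only the cost matrix. The case $\tau>1$ allows each tier its own speed and each edge its own bounded error. Already for $k=1$, the theorem extends the scheme of Bartal, Gottlieb, and Krauthgamer~\cite{BGK} to costs that violate the triangle inequality.

The proof rests on a structural statement. We compute a reference tour $\pi$ and show that some near-optimal tour $\sigma$ is \emph{compatible} with it: the point set can be split recursively so that $\pi$ and $\sigma$ together cross every set a bounded number of times. Each such set is a union of a few intervals of $\pi$. A dynamic program can therefore enumerate these sets and work with actual edges and their actual costs.

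\subsubsection{A PTAS in Planar and Minor-Free Networks}
For fixed $k$ and $\tau=1$, the BTSP can be solved exactly in polynomial time on graphs of fixed treewidth (Lemma~\ref{lem:tw}). Together with known spanner and contraction theorems, this gives a PTAS for any set of points in a planar graph, and for the full vertex set of a graph excluding a fixed minor (Theorem~\ref{thm:minor}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} develops two tools used by both schemes. Sections~\ref{sec:doubling} and~\ref{sec:minor} prove the two theorems. Section~\ref{sec:limits} shows that their assumptions on the costs are needed, and Section~\ref{sec:end} concludes.

\section{Related Work}
\label{sec:related}

Table~\ref{tab:results} compares the guarantees for biased costs.

\begin{table}[t]
\caption{Polynomial-time ratios for $(k,\tau)$-biased costs}
\label{tab:results}
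\centering
\begin{tabular}{lllll}
\toprule
Metric & $k$ & $\tau$ & Ratio & Source\\
\midrule
Arbitrary & $2$ & $1$ & $7/2$ & \cite{MRM}\\
Arbitrary & $2$ & $1$ & $2\alpha+\varepsilon$ & \cite{ZDHS}\\
Arbitrary & fixed & $1$ & $\alpha k+1$ & \cite{ZSKZHS}\\
Fixed doubling dim. & $1$ & $1$ & $1+\varepsilon$ & \cite{BGK}\\
\midrule
Fixed doubling dim. & fixed & fixed & $1+\varepsilon$ & Thm.~\ref{thm:main}\\
Planar, minor-free & fixed & $1$ & $1+\varepsilon$ & Thm.~\ref{thm:minor}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Approximation Schemes for the Metric TSP}

Arora~\cite{Arora} and Mitchell~\cite{Mitchell} gave schemes for the Euclidean TSP. For doubling metrics, Talwar~\cite{Talwar} gave a quasi-polynomial scheme, and Bartal, Gottlieb, and Krauthgamer~\cite{BGK} gave a PTAS. The latter is the closest predecessor of Theorem~\ref{thm:main}. We take from it the idea of repeatedly splitting off a smallest ball with a heavy spanning tree, along a light annulus. Its treatment of the resulting pieces relies on portals and shortcuts, and we replace that treatment. Nested nets, their spanners, and ball separators are standard; see~\cite{HM}.

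Section~\ref{sec:minor} follows Klein's framework of spanners and contraction~\cite{Klein}, using the results of~\cite{KleinSubset,BLW,DHK}. Dynamic programming over decompositions of unions of tours, or of tour exchanges, appears in~\cite{CS,CKS}.

\subsection{Non-Metric Models}

Under a triangle inequality relaxed by a factor $\tau$, the ratio $4\tau$ is achievable, and linear growth in $\tau$ is necessary unless $\mathrm{P}=\mathrm{NP}$~\cite{BC}. This model contains the $(1,\tau)$-biased costs. Parameterized algorithms handle instances in which few points take part in the violations~\cite{ZLG,ZSX}, whereas here every point may do so. We know of no earlier PTAS for $(k,\tau)$-biased costs in the plane, either for $k=2$ and $\tau=1$ or for $k=1$ and $\tau>1$.

\section{Partitioned Networks}
\label{sec:prelim}

\subsection{Basic Notation}

Let $w$ be a metric on $V$, where distinct points may be at distance zero. The \emph{length} of an edge $uv$ is $w(u,v)$, and the length of a graph or edge multiset is the sum over its edges. Write $B(x,r)=\{v\in V:w(x,v)\le r\}$. Let $\mst(X)$ be the length of a minimum spanning tree (MST) of $X$, with $\mst(\emptyset)=0$. Doubling and shortcutting show that
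\begin{equation}\label{eq:steiner}
\mst(X)\le 2w(H)
\end{equation}
for every connected graph $H$ on a superset of $X$.

The metric has \emph{doubling dimension} at most $\lambda$, a positive integer, if every ball is covered by $2^\lambda$ balls of half the radius. We use only the following consequence.

\emph{Covering property.} For $M\ge1$ and $s>0$, every set of diameter at most $Ms$ can be partitioned into at most $(4M)^\lambda$ sets of diameter at most $s$.

\subsection{Biased Costs and Uncrossing}

\begin{definition}[Biased Costs]
Let $\tau\ge1$. A symmetric cost function $\w$ is \emph{$(k,\tau)$-biased over $w$} if $V$ can be partitioned into at most $k$ classes such that
\begin{align*}
\w(uv)&\ge w(u,v) &&\text{for all }u,v,\\
\w(uv)&\le \tau\, w(u,v) &&\text{for }u,v\text{ in the same class}.
\end{align*}
\end{definition}

Edges within a class are \emph{internal}, and the others are \emph{cross edges}. Costs are rational, and running times suppress polynomial factors in the input size. We fix a cheapest tour $\sigma^*$ and put $\OPT=\w(\sigma^*)$.

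A \emph{host} is a graph in which each point of $V$ is placed at a node. To \emph{route} a set of tour edges is to give each one a path in the host between its ends. The next lemma is a version, for $k$ classes, of the classical removal of an edge traversed twice in one direction; see~\cite[Lemma~1.4]{BGK}.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let a set $D$ of edges of a tour be routed in a host. In polynomial time, one can obtain a tour by replacing some edges of $D$ with routed internal edges, while the other edges of $D$ keep their paths. Each host edge then lies on at most $2k^2$ paths, and on no more paths than before.
\end{lemma}
\begin{IEEEproof}
Orient the tour and its paths. Suppose that a host edge lies on more than $2k^2$ paths. By the pigeonhole principle, there are tour edges $u\to v$ and $u'\to v'$ whose paths traverse it in the same direction, say from $x$ to $y$, such that $u,u'$ share a class and $v,v'$ share a class.

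Reverse the section of the tour from $v$ to $u'$. This replaces the two edges by the internal edges $uu'$ and $vv'$. (If the two edges were consecutive, the tour is unchanged.) The initial pieces of the two paths form a walk from $u$ through $x$ to $u'$. The final pieces form a walk from $v$ through $y$ to $v'$. Reduce these walks to paths. No host edge is used more often than before, and $xy$ is used less often. Hence the process stops after polynomially many steps.
\end{IEEEproof}

\subsection{Compatible Tours}

For a tour $\sigma$ and $S\subseteq V$, let $\partial_\sigma(S)$ be the number of edges of $\sigma$ with exactly one end in $S$.

\begin{definition}[Compatibility]
Tours $\pi$ and $\sigma$ are \emph{$b$-compatible} if $V$ can be split recursively into two non-empty sets, down to singletons, so that every set $S$ that arises satisfies $\partial_\pi(S)+\partial_\sigma(S)\le b$.
\end{definition}

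\begin{lemma}[Dynamic Program]\label{lem:dp}
Given arbitrary symmetric costs, a tour $\pi$, and $b\ge4$, one can find in time $N^{O(b)}$ a tour that costs no more than any tour $b$-compatible with $\pi$.
\end{lemma}
\begin{IEEEproof}
There are $N^{O(b)}$ sets $S$ with $\partial_\pi(S)\le b$. A \emph{state} consists of such a set $S\ne V$ and at most $b$ pairs of terminals in $S$, where a pair may consist of one point repeated. For each state we store the cheapest system found so far of disjoint paths that cover exactly $S$ and have these terminal pairs.

Start with the singletons and process the sets by increasing size. For a set $S$, try all pairs of stored systems whose sets partition $S$, together with all choices of at most $b$ edges between their terminals. Record the result if it fits a state or, for $S=V$, if it is a tour. This takes time $N^{O(b)}$. Whether the result is a path system or a tour, and what its terminal pairs are, depend only on the two states and the added edges.

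Now let $\sigma$ be $b$-compatible with $\pi$. For each set $S\ne V$ of the recursive splitting, $\sigma$ induces at most $b$ paths on $S$. At most $b$ edges of $\sigma$ join the two halves of any split. By induction, the stored system for the corresponding state costs no more than the induced one. The last combination gives the claim.
\end{IEEEproof}

\section{A PTAS in Doubling Metrics}
\label{sec:doubling}

In this section, $\w$ is $(k,\tau)$-biased over a metric of doubling dimension at most $\lambda$, and $0<\varepsilon\le1$.

\subsection{Algorithm Overview}

Algorithm~\ref{alg:main} contracts balls with heavy spanning trees, working from small scales to large ones. This produces a tree of \emph{parts}, none of which contains a much heavier ball. It then builds a reference tour $\pi$ from the parts and applies Lemma~\ref{lem:dp}.

The modification of $\sigma^*$ occurs only in the analysis. Some edges of $\sigma^*$ are kept unchanged. The others are routed in a host subgraph of small total length and then uncrossed. All new edges are internal, so their cost is controlled by their length. We show that the resulting tour is compatible with $\pi$.

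\subsubsection{Normalization}
Let $d$ be the shortest-path metric of $\w$. Since $w\le d\le\w$, the costs are also $(k,\tau)$-biased over $d$. Number the points $v_1,\dots,v_N$. Let $\mu$ be the least positive cost; if there is none, every tour is optimal. Put $\theta=\varepsilon\mu/(4N^2)$, and add $\theta|i-j|$ to both $d(v_i,v_j)$ and $\w(v_iv_j)$. The new costs are $(k,\tau)$-biased over the new metric, and both are computed from the cost matrix.

Consider a set of diameter at most $Ms$ in the new metric. Split it into at most $(8\tau M)^\lambda$ sets of $w$-diameter at most $s/(2\tau)$. Split these by class, and then into at most $4M$ index ranges on which $\theta|i-j|\le s/2$. Each resulting set has new diameter at most $s$. Thus the covering property holds for the new metric with a larger $\lambda$, which depends only on $k$, $\tau$, and the original $\lambda$.

A $(1+\varepsilon/2)$-approximate tour for the new costs has original cost at most $(1+\varepsilon/2)(\OPT+\varepsilon\mu/4)$. If $\OPT\ge\mu$, this is at most $(1+\varepsilon)\OPT$. If $\OPT=0$, it is less than $\mu$, so the tour has cost zero.

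From now on, $w$, $\w$, $\lambda$, $\sigma^*$, and $\OPT$ refer to the new instance, scaled so that distinct points are at distance at least $1$. Put $W=w(\sigma^*)\le\OPT$.

\subsubsection{Constants}
We first choose $\eta\in(0,1)$ small in terms of $k,\tau,\lambda,\varepsilon$, then $q\ge1$ large, and finally $b$ large. In this section, the constants in $O(\cdot)$ depend only on $\lambda$. Those in $O_\eta(\cdot)$ may also depend on $k,\tau,\eta$, but not on $q$. Those in $O_q(\cdot)$ may depend on $q$ as well.

\subsection{The Decomposition into Parts}

For each scale $r$, take a maximal set of points that are pairwise more than $r/2$ apart, and assign every point to a nearest one. This partitions $V$ into \emph{cells} of diameter at most $r$. Each cell is within distance $4r$ of $O(1)$ others. We can therefore color the cells greedily with $O(1)$ colors, so that cells of the same color are more than $4r$ apart.

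\begin{algorithm}[t]
\caption{The PTAS for a normalized instance}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The metric $w$, the costs $\w$, and constants $\eta,q,b$.
\ENSURE A tour.
\STATE Set $U:=V$.
\FOR{$r=1,2,4,\dots,2^{\lceil\log_2\diam V\rceil}$}
\FOR{each $x\in V$, in order of its color at scale $r$}
\IF{$x\in U$ and $\mst(U\cap B(x,r))>qr$}
\STATE Among the radii $\rho=r+4i\eta r\le2r$, $i=0,1,\dots$, choose one minimizing $\mst(A)$, where $A=\{u\in U:|w(x,u)-\rho|\le\eta r\}$.
\STATE Form the part $P:=U\cap B(x,\rho)$, with \emph{center} $x$, \emph{scale} $r_P:=r$, and \emph{annulus} $A_P:=A$.
\STATE Set $U:=(U\setminus P)\cup\{x\}$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Form the \emph{root part} $U$.
\STATE Build the reference tour $\pi$ of Section~\ref{sec:ref}.
\RETURN The tour given by Lemma~\ref{lem:dp} for $\w$, $\pi$, and $b$.
\end{algorithmic}
\end{algorithm}

Every point has an \emph{image} in the current set $U$. Initially it is its own image. When a non-root part is formed, all images in that part move to its center.

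\begin{lemma}[Parts]\label{lem:parts}
There is a constant $1\le\kappa=O(1)$ such that the following hold.
\begin{enumerate}
\item[(i)] Every subset $Y$ of a part has $\mst(Y)=O(q\diam Y)$.
\item[(ii)] A non-root part $P$ of scale $r$ satisfies $\mst(P)\ge qr/2$ and $\mst(A_P)\le O(\eta qr)+O_\eta(r)$.
\item[(iii)] Centers of distinct parts of scale $r$ are more than $r$ apart.
\item[(iv)] For every $s>0$, the parts of scale at most $s$ move the image of a point by at most $\kappa s$ in total.
\item[(v)] If $y$ is the current image of $v$ and $y'\in U\setminus\{y\}$, then $w(v,y)\le\kappa\,w(y,y')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Consider a point $y$ that is still in $U$ after scale $s$. When it was examined at that scale, either $\mst(U\cap B(y,s))\le qs$ or this ball was reduced to $y$. By~\eqref{eq:steiner}, every later set $Y\subseteq U$ of diameter at most $s$ has $\mst(Y)\le2qs$. Taking the least suitable power of two gives $\mst(Y)\le4q\diam Y$. This covers the root part.

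During scale $r$, the same bound holds for subsets of $U$ of diameter at most $r/2$. A subset of diameter between $r/2$ and $6r$ is a union of $O(1)$ of these, so its MST has length $O(qr)$. This covers the other parts.

(ii) The first bound follows from~\eqref{eq:steiner}. By the preceding paragraph, $U\cap B(x,3r)$ has a Hamiltonian path of length $O(qr)$. Partition its points greedily into $O(q/\eta)$ subpaths, each of length at most $\eta r$. There are at least $1/(4\eta)$ candidate annuli, and they are pairwise at least $2\eta r$ apart. Each subpath meets at most one of them, so some annulus meets only $O(q)$ subpaths.

Partition $B(x,3r)$ into $O_\eta(1)$ sets of diameter at most $\eta r$, and choose a representative of each. Join each of the $O(q)$ subpaths to a representative within distance $\eta r$, and join the representatives by a path. The resulting connected graph has length $O(\eta qr)+O_\eta(r)$. Now apply~\eqref{eq:steiner}.

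(iii) Once a part of scale $r$ is formed, all other points of $U$ are more than $r$ from its center. Each point is examined only once per scale.

(iv) Consider two parts of scale $r$ whose centers have the same color. By (iii), the centers lie in different cells, so they are more than $4r$ apart and the parts are disjoint. Thus an image moves $O(1)$ times at scale $r$, each time by at most $2r$. Sum over the scales.

(v) If $v\ne y$, let $r$ be the scale of the part that last moved the image of $v$. Its center is $y$, so $w(y,y')>r$. By (iv), $w(v,y)\le\kappa r$.
\end{IEEEproof}

The \emph{block graph} has, for each part $P$, a complete graph on the nodes $(P,y)$, $y\in P$, with lengths given by $w$. We call it the \emph{block} of $P$. If $P$ has center $x$ and $P'$ is the next part containing $x$, a \emph{gate} of length zero joins $(P,x)$ to $(P',x)$. The gates join the blocks into a tree rooted at the root part. A point $v$ is placed at $(P,v)$, where $P$ is the first part containing it.

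For $Y\subseteq P$, let $V_P(Y)$ be the set of points whose image lies in $Y$ just before $P$ is formed. These are the points placed at or below the nodes $(P,y)$, $y\in Y$. Write $V_P=V_P(P)$. For $y\in P$, the set $V_P(\{y\})$ is either $\{y\}$ or $V_{P''}$, where $P''$ is the previous part containing $y$.

\subsection{Routing an Optimal Tour Through the Parts}

\begin{lemma}[Few Parallel Edges]\label{lem:pack}
For $M\ge1$ and $s>0$, a set of diameter at most $Ms$ contains both ends of at most $k^2(8\tau M)^{2\lambda}$ edges of $\sigma^*$ of length at least $s$.
\end{lemma}
\begin{IEEEproof}
Split the set into at most $k(8\tau M)^\lambda$ pieces, each contained in one class and of diameter at most $s/(2\tau)$. Orient $\sigma^*$. If the bound fails, two of the edges, $u\to v$ and $u'\to v'$, have their tails in a common piece and their heads in a common piece. Together they cost at least $2s$. Replacing them by $uu'$ and $vv'$, which together cost at most $s$, gives a cheaper tour.
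\end{IEEEproof}

\begin{lemma}[Routing]\label{lem:route}
The block graph has a subgraph $F_0$, containing all gates, with $w(F_0)=O(\eta W)$ and the following property. Each edge $e$ of $\sigma^*$ either has its ends connected in $F_0$, or is \emph{settled} in some part $P$ by a pair $\bar e=yy'$ of distinct points of $P$. In the second case:
\begin{enumerate}
\item[(a)] the ends of $e$ lie in $V_P(\{y\})$ and $V_P(\{y'\})$, and are connected in $F_0$ to $(P,y)$ and $(P,y')$, respectively;
\item[(b)] $w(e)/2\le w(\bar e)\le2w(e)$;
\item[(c)] $r_{P'}\le\eta\,w(e)$ whenever $V_{P'}$ contains exactly one end of $e$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We follow the decomposition while maintaining a collection of pending \emph{requests}, initially the edges of $\sigma^*$. A request $e$ is a pair of points that belong to $U$ when it is created. Its length $w(e)$ never changes, and its \emph{current ends} are the images of these two points.

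\paragraph*{Construction}
Suppose that a part $P$ with center $x$ and scale $r$ is formed. A pending request $e$ with a current end $y\in P$ and other current end $y'$ is treated as follows.
\begin{itemize}
\item If $y'\in P$, then $e$ is \emph{settled} by the edge $yy'$ of the block of $P$.
\item If $y'\notin P$ and $w(e)\ge r/\eta$, then $e$ stays pending. We add the edge $yx$ of this block to $F_0$, unless $y=x$.
\item If $y'\notin P$ and $w(e)<r/\eta$, then $e$ is \emph{cut}.
\end{itemize}
Settled and cut requests are no longer pending. Let $X$ be the set of current ends of the requests cut at $P$. The \emph{inner patch} is an MST of $(X\cap P)\cup\{x\}$, and we add it to $F_0$ in the block of $P$. The \emph{outer patch} is an MST of $(X\setminus P)\cup\{x\}$, and its edges become new requests. At the root part, all pending requests are settled. Finally, we add to $F_0$ all gates and all edges that settle requests from outer patches.

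The current ends of a cut request are linked by the inner patch, the gate, and the requests of the outer patch. By backward induction over the parts, the ends of every patch request are connected in $F_0$. Here a point of $U$ stands for its node in the next part containing it. The same then holds for every cut edge of $\sigma^*$. Properties (a) and (c) follow from the construction.

While $e$ is pending, its ends are moved only by parts of scale at most $\eta w(e)$. By Lemma~\ref{lem:parts}(iv), each end moves by at most $\kappa\eta w(e)$ in total. Choose $\eta\le1/(4\kappa)$. Then the distance between the current ends stays between $w(e)/2$ and $2w(e)$, which proves (b).

\paragraph*{Length of the Patches}
All of $X$ lies within distance $2r+2r/\eta\le4r/\eta$ of $x$. A cut request with $w(e)<\eta r/2$ has its current ends at distance less than $\eta r$ and on different sides of $P$. Both ends therefore lie in $A_P$.

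We claim that only $O_\eta(1)$ other requests are cut at $P$. Each has length at least $\eta r/2$, and its original ends lie within $O(r/\eta)$ of $x$. By Lemma~\ref{lem:pack}, only $O_\eta(1)$ of them come from $\sigma^*$. Any other one belongs to the outer patch of an earlier part, of some scale $r'\le r$. That patch has diameter at most $8r'/\eta$. Hence $r'\ge\eta^2r/16$, and the center of that part is within $O(r/\eta)$ of $x$. By Lemma~\ref{lem:parts}(iii), there are $O_\eta(1)$ such parts.

The points of each such patch split into $O_\eta(1)$ sets of diameter at most $\eta r/4$. Since the patch is an MST, it has only $O_\eta(1)$ edges of length at least $\eta r/2$. This proves the claim.

By~\eqref{eq:steiner} and Lemma~\ref{lem:parts}(ii), both patches of $P$ have length $O(\eta qr)+O_\eta(r)$. We choose $q$ large enough that this is $O(\eta qr)$.

\paragraph*{Total Length}
An edge $e$ of $\sigma^*$ adds at most $2\kappa\eta w(e)$ to $F_0$ while pending. A patch request $e$ adds at most $3w(e)$, including its settling edge. Let $R$ be the sum of the scales of all non-root parts. Then
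\begin{equation}\label{eq:F0}
w(F_0)\le O(\eta W)+O(\eta qR).
\end{equation}

The graph $F_0$, together with the edges $\bar e$, connects all points of $V$. Since the gates are bridges, its edges in each block connect that block. Lemma~\ref{lem:parts}(ii) and (b) give
\begin{equation}
qR/2\le\sum_P\mst(P)\le2W+w(F_0).
\end{equation}
For small enough $\eta$, substituting~\eqref{eq:F0} yields $qR=O(W)$. Hence $w(F_0)=O(\eta W)$.
\end{IEEEproof}

Lemma~\ref{lem:pack} still allows edges of many different scales to end in one small ball. The next lemma removes this possibility.

\begin{lemma}[Long Edges]\label{lem:long}
There is a set $E_0$ of edges of $\sigma^*$ with $w(E_0)\le\eta W$ such that the following holds for all $x\in V$ and $s>0$. Only $O_\eta(1)$ edges of $\sigma^*$ outside $E_0$ have length at least $s$ and an end in $B(x,12\kappa s)$.
\end{lemma}
\begin{IEEEproof}
Put $C=k^2(800\kappa\tau)^{2\lambda}$ and $L=8C/\eta$. Place an edge $f$ in $E_0$ if some edge $e$ of $\sigma^*$ with $w(e)\ge Lw(f)$ has an end within $24\kappa w(f)$ of an end of $f$.

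Fix an end $z$ of $e$ and a power of two $s\le w(e)/L$. The edges $f$ placed in $E_0$ because of this end, with $s\le w(f)<2s$, lie in $B(z,50\kappa s)$. By Lemma~\ref{lem:pack}, there are at most $C$ of them. Summing over $s$, $z$, and $e$ gives $w(E_0)\le8CW/L=\eta W$.

Now consider the edges to be counted, and let $f$ be a shortest one. Each has an end within $24\kappa w(f)$ of an end of $f$. Since $f\notin E_0$, all have length between $w(f)$ and $Lw(f)$. They thus lie in a set of diameter $O_\eta(w(f))$, and Lemma~\ref{lem:pack} applies.
\end{IEEEproof}

\subsection{The Reference Tour and the Modified Tour}
\label{sec:ref}

For a part $P$, put $P_0=P$. Let $P_j$ be a maximal subset of $P_{j-1}$ with pairwise distances at least $2^j$, and stop when one point remains. The \emph{net graph} $G_P$ joins two points if, for some $j$, both lie in $P_j$ and their distance is at most $5\cdot2^j$. The least such $j$ is the \emph{level} of the edge.

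Each point of $P_j$ is within $2^{j+1}$ of a point of $P_{j+1}$, and the two are equal or adjacent. So each point of $P$ reaches $P_j$ by a path of length less than $2^{j+1}$. For distinct $y,y'\in P$, take $j=\lceil\log_2w(y,y')\rceil$, or the last level if that is smaller. The two points reached are equal or adjacent. Hence $G_P$ has a path from $y$ to $y'$ of length at most $9\cdot2^j\le18w(y,y')$.

Apply this to the edges of an MST of $X=P\cap B(y,s)$. By Lemma~\ref{lem:parts}(i), there is a subgraph $Q_X$ of $G_P$ that connects $X$ and satisfies
\begin{equation}\label{eq:local}
w(Q_X)=O(qs).
\end{equation}
Call a multiset of edges on $P$ \emph{locally light} if, for all $y\in P$ and $s>0$, its edges with both ends in $B(y,s)$ have total length $O_q(s)$. Let $T_P$ be an MST of $G_P$. It is locally light, because replacing its edges inside $X$ by $Q_X$ preserves connectivity.

We now define a host $H$. It has a node $(P,y,j)$ for every part $P$ and every $y\in P_j$. A \emph{vertical} edge of length zero joins $(P,y,j)$ to $(P,y,j+1)$ whenever both exist. Each edge of $G_P$ joins the copies of its ends at its own level. The gates and the points of $V$ are placed as in the block graph, with $(P,y,0)$ in the role of $(P,y)$. Any path in $H$ between points $u,v$ has length at least $w(u,v)$.

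The trees $T_P$, the vertical edges, and the gates form a spanning tree $T$ of $H$. The \emph{reference tour} $\pi$ visits the points in the order of a depth-first search of $T$. Routed in $T$, it uses each edge at most twice. Note that $\pi$ is computed without knowledge of $\sigma^*$.

\begin{lemma}[Modified Tour]\label{lem:modify}
There are a tour $\sigma$ and a set $K$ of edges common to $\sigma$ and $\sigma^*$ such that:
\begin{enumerate}
\item[(a)] $\w(\sigma)\le(1+O(k^2\tau\eta))\OPT$;
\item[(b)] all edges of $K$ are settled and lie outside $E_0$, and in each part $P$ their pairs $\bar e$ form a locally light multiset $K_P$;
\item[(c)] the other edges of $\sigma$ are routed, with at most $2k^2$ paths per edge, in a subgraph $F$ of $H$ that consists of the vertical edges, the gates, and a locally light set $F_P$ of edges of each $G_P$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
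Fix a part $P$. Let $I_P$ be the multiset of pairs $\bar e$ for the edges $e\notin E_0$ of $\sigma^*$ settled in $P$. Let $J_P$ consist of the pairs $\bar e$ for the edges $e\in E_0$ settled in $P$, together with the edges of $F_0$ in the block of $P$.

Choose $K_P\subseteq I_P$ and a set $F_P$ of edges of $G_P$ to minimize
\begin{equation}
\eta\,w(K_P)+w(F_P),
\end{equation}
subject to $F_P$ connecting every pair in $J_P$ and in $I_P\setminus K_P$. Comparison with the choice $K_P=I_P$ gives $w(F_P)\le\eta w(I_P)+18w(J_P)$. By Lemmas~\ref{lem:route} and~\ref{lem:long},
\begin{equation}
w(F)\le2\eta W+18\bigl(w(F_0)+2\eta W\bigr)=O(\eta W).
\end{equation}

For $X=P\cap B(y,s)$, another feasible choice deletes all edges inside $X$ from both $K_P$ and $F_P$, and adds $Q_X$ to $F_P$. Minimality and~\eqref{eq:local} show that $K_P$ and $F_P$ are locally light.

Let $K$ consist of the edges of $\sigma^*$ represented in the sets $K_P$. By Lemma~\ref{lem:route}, every other edge of $\sigma^*$ can be routed in $F$. Apply Lemma~\ref{lem:uncross} to these edges, and call the result $\sigma$. The new edges are internal, and their total length is at most $2k^2w(F)$. Hence $\w(\sigma)\le\OPT+2k^2\tau\,w(F)$.
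\end{IEEEproof}

\subsection{Compatibility of the Two Tours}

For a part $P$ and $Y\subseteq P$, put
\begin{equation}
f_P(Y)=\partial_\pi(V_P(Y))+\partial_\sigma(V_P(Y)).
\end{equation}

\begin{lemma}[Small Cuts]\label{lem:cuts}
There is an integer $1\le b_0=O_q(1)$ with the following property. For every part $P$, every $y\in P$, and every $s\ge1/4$, some $\rho\in[s,2s]$ satisfies $f_P(P\cap B(y,\rho))\le b_0$.
\end{lemma}
\begin{IEEEproof}
Choose $\rho$ uniformly from $[s,2s]$, and let $Y=P\cap B(y,\rho)$. A pair at distance $\ell$ has exactly one end in $Y$ with probability at most $\ell/s$. If $\ell\le20s$ and this probability is positive, the pair lies in $B(y,22s)$. Thus, in any locally light multiset, the expected number of edges of length at most $20s$ that leave $Y$ is $O_q(1)$. We show that $f_P(Y)$ also has expectation $O_q(1)$.

\paragraph*{Routed Edges}
Let $\Omega$ consist of the nodes $(P,z,j)$ with $z\in Y$ and $2^j\le\max\{1,s\}$, together with everything below the gates that enter these nodes from earlier parts. The points placed in $\Omega$ are exactly $V_P(Y)$. An edge of $T\cup F$ that leaves $\Omega$ is of one of three kinds.
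\begin{itemize}
\item It is the gate from $P$ to a later part.
\item It is a vertical edge into the first excluded level. The points at that level are more than $s$ apart, so there are $O(1)$ such edges.
\item It is an edge of $T_P$ or $F_P$ that leaves $Y$ and has length at most $5\max\{1,s\}\le20s$. The expected number of these is $O_q(1)$.
\end{itemize}
Every edge of $\pi$ or $\sigma\setminus K$ that leaves $V_P(Y)$ is routed over one of these host edges. Each host edge carries at most $2+2k^2$ such paths.

\paragraph*{Edges of $K$ Leaving $V_P$}
There are none at the root part. Otherwise, each has length at least $r_P$ by Lemma~\ref{lem:route}(c). It also has an end within $\kappa r_P$ of the center of $P$, by Lemma~\ref{lem:parts}(iv). Lemma~\ref{lem:long} bounds their number by $O_\eta(1)$.

\paragraph*{Other Edges of $K$}
Any other edge $e\in K$ leaving $V_P(Y)$ is settled in $P$, and $\bar e$ leaves $Y$. The expected number with $w(\bar e)<s$ is $O_q(1)$, since $K_P$ is locally light. It remains to count those with $w(\bar e)\ge s$.

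Suppose first that $P\cap B(y,2s)$ has at least two points. By Lemma~\ref{lem:parts}(v), all of $V_P(Y)$ lies within $4\kappa s+2s\le6\kappa s$ of $y$. Since $w(e)\ge s/2$, Lemma~\ref{lem:long} gives $O_\eta(1)$ such edges.

Otherwise $Y=\{y\}$. If $P=\{y\}$, there is nothing to count. If not, let $s_0$ be the distance from $y$ to the nearest other point of $P$. Then $w(e)\ge s_0/2$, and $V_P(Y)\subseteq B(y,\kappa s_0)$ by Lemma~\ref{lem:parts}(v). Lemma~\ref{lem:long} applies again.
\end{IEEEproof}

\begin{lemma}[Compatibility]\label{lem:compatible}
The tours $\pi$ and $\sigma$ are $b$-compatible for $b=(32^\lambda+2)b_0$.
\end{lemma}
\begin{IEEEproof}
Fix a part $P$ and write $f=f_P$. Lemma~\ref{lem:cuts} with $s=1/4$ gives $f(\{y\})\le b_0$ for all $y\in P$. With large $s$, it gives $f(P)\le b_0$. We show that any $Y\subseteq P$ with $|Y|\ge2$ and $f(Y)\le b$ splits into two non-empty sets on which $f$ is at most $b$.

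\paragraph*{Case 1 ($f(Y)\le b-b_0$)}
Split off any point $y$. Then $f(Y\setminus\{y\})\le f(Y)+f(\{y\})\le b$.

\paragraph*{Case 2 ($f(Y)>b-b_0$)}
Give each $z\in Y$ a mass equal to the number of edges of $\pi$ and $\sigma$ from $V_P(\{z\})$ to the complement of $V_P(Y)$. Each mass is at most $b_0$, and the total is $f(Y)$.

Let $s$ be the least radius such that some ball $B(y,s)$ with $y\in Y$ has mass more than $b_0$. This ball contains two points, so $s\ge1$. Every set of diameter at most $s/2$ has mass at most $b_0$. By the covering property, $B(y,2s)$ has mass at most $32^\lambda b_0$.

Let $Z=P\cap B(y,\rho)$ be the ball given by Lemma~\ref{lem:cuts}. Both $Y\cap Z$ and $Y\setminus Z$ have mass more than $b_0$, so each has mass less than $f(Y)-b_0$. The value of $f$ on either set is at most its mass plus $f(Z)$, and hence at most $b$.

Starting with the root part, repeat these splits until only single points of the part remain. Each corresponding set $V_P(\{y\})$ is a singleton or equals $V_{P''}$ for an earlier part $P''$. In the second case, continue in $P''$. This gives the required recursive splitting of $V$.
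\end{IEEEproof}

\begin{theorem}[PTAS in Doubling Metrics]\label{thm:main}
Fix $k$, $\tau$, $\lambda$, and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given costs that are $(k,\tau)$-biased over some metric of doubling dimension at most $\lambda$, returns a tour of cost at most $(1+\varepsilon)\OPT$. Neither the metric nor the classes need be given.
\end{theorem}
\begin{IEEEproof}
Normalize the instance and run Algorithm~\ref{alg:main}.

\paragraph*{Approximation Ratio}
Choose $\eta$ small enough for Lemma~\ref{lem:route}, and so that the factor in Lemma~\ref{lem:modify}(a) is at most $1+\varepsilon/2$. Then choose $q$ as in the proof of Lemma~\ref{lem:route} and $b$ as in Lemma~\ref{lem:compatible}. By Lemma~\ref{lem:dp}, the output costs at most $\w(\sigma)$. The normalization turns this into the ratio $1+\varepsilon$ for the original instance.

\paragraph*{Running Time}
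The number of scales is polynomial in the input size. Every non-root part decreases $|U|$, so there are at most $N$ parts. The parts, the host, and $\pi$ are therefore found in polynomial time. The dynamic program takes time $N^{O(b)}$, where $b$ depends only on $k,\tau,\lambda,\varepsilon$.
\end{IEEEproof}

\begin{remark}[Forbidden Edges]
An edge can be forbidden by giving it a sufficiently large cost. Since the classes need not be known, Theorem~\ref{thm:main} covers the fixed-dimensional Euclidean TSP with any set of forbidden or surcharged edges of bounded chromatic number. Examples are planar edge sets and edge sets of bounded degree.
\end{remark}

\section{A PTAS in Planar and Minor-Free Networks}
\label{sec:minor}

In this section, the points are placed at vertices of a given connected graph $G$ with non-negative rational edge lengths, and $w$ is the shortest-path distance. Several points may share a vertex. The classes are given, and $\tau=1$.

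\subsection{The Algorithm for Bounded Treewidth}

\begin{lemma}[Bounded Treewidth]\label{lem:tw}
For fixed $k$ and $t$, if $G$ has treewidth at most $t$, then a cheapest tour can be found in polynomial time.
\end{lemma}
\begin{IEEEproof}
Compute a tree decomposition of width at most $t$~\cite{Bod}. Make it rooted and binary, and give each point its own leaf bag containing its vertex. Let $\pi$ list the points in the order of their leaves.

Form a host from disjoint copies of the subgraphs induced by the bags. Join the copies of a vertex in adjacent bags by an edge of length zero, and place each point in its leaf bag. Host distances between points equal $w$.

Route all edges of $\sigma^*$ along shortest paths and apply Lemma~\ref{lem:uncross}. The new edges are internal, so they cost at most the total length of their paths. This is at most the total length of the paths of the replaced edges, and hence at most the cost of those edges. The resulting tour $\sigma$ is therefore optimal.

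Let $S$ be the set of points below a node of the decomposition. It is an interval of $\pi$, and at most $t+1$ host edges separate it from the other points. Thus $\partial_\pi(S)+\partial_\sigma(S)\le2+2k^2(t+1)$, and Lemma~\ref{lem:dp} applies.
\end{IEEEproof}

\subsection{The Algorithm for the General Case}

We use two published results. In both, $h$, $p$, and $\delta>0$ are fixed, and the constructions take polynomial time.

\begin{itemize}
\item \emph{Spanners.} A $K_h$-minor-free graph has a subgraph that preserves all distances within a factor $1+\delta$ and has length at most $\Lambda(h,\delta)$ times that of an MST~\cite{BLW}. A planar graph with a set of terminals has a subgraph that preserves terminal distances within a factor $1+\delta$ and has length at most $\Lambda(\delta)$ times that of a minimum Steiner tree~\cite{KleinSubset}.
\item \emph{Contraction.} The edges of a $K_h$-minor-free graph can be partitioned into $p$ sets such that contracting any one of them leaves treewidth bounded by a function of $h$ and $p$~\cite{DHK}.
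\end{itemize}

\begin{theorem}[PTAS in Minor-Free Networks]\label{thm:minor}
For fixed $k$ and $h$, the BTSP with $k$ classes has a PTAS if $G$ is planar, or if $G$ is $K_h$-minor-free and every vertex carries a point.
\end{theorem}
\begin{IEEEproof}
Put $\delta=\varepsilon/2$, and let $G'$ be the appropriate spanner, which we may take to be connected. Every tour gives a connected subgraph of $G$ that contains all points and has length at most the cost of the tour. Hence $G'$ has length at most $\Lambda\OPT$ for a constant $\Lambda$. Apply the contraction theorem with $p=\lceil2k^2\Lambda/\delta\rceil$. The shortest of the $p$ sets, say $Z$, has length at most $\delta\OPT/(2k^2)$.

Let $d$ be the distance in $G'/Z$. Define $c(uv)=d(u,v)$ on internal edges and $c(uv)=(1+\delta)\w(uv)$ on cross edges. Since $d\le(1+\delta)w$, the costs $c$ are $(k,1)$-biased over $d$ and satisfy $c\le(1+\delta)\w$. Lemma~\ref{lem:tw} finds a tour $\sigma$ with $c(\sigma)\le(1+\delta)\OPT$.

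Route each internal edge $uv$ of $\sigma$ in $G'$, along a path whose length outside $Z$ is $d(u,v)$. Apply Lemma~\ref{lem:uncross} to these edges. The cross edges are unchanged, and every routed edge remains internal. The total length of the paths outside $Z$ does not increase, while each edge of $Z$ is used at most $2k^2$ times. The resulting tour thus has $\w$-cost at most $c(\sigma)+\delta\OPT\le(1+\varepsilon)\OPT$.
\end{IEEEproof}

\begin{remark}[Paths]
Both theorems extend to cheapest Hamiltonian paths between given points $s$ and $t$, the variant studied in~\cite{ZSKZHS}. Add a point $z$ at the location of $s$, in a class of its own. Let $zs$ cost zero, let $zt$ cost the shortest-path distance from $s$ to $t$ under $\w$, and forbid the other edges at $z$. The tours avoiding forbidden edges correspond to the desired paths. The added cost is at most that of the optimal path, so the relative error at most doubles.
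\end{remark}

\section{Necessity of the Assumptions}
\label{sec:limits}

Some restriction on the metric is needed, since the TSP with distances $1$ and $2$ has no PTAS unless $\mathrm{P}=\mathrm{NP}$~\cite{PY}. Standard reductions show that the restrictions on the costs are needed too.

\begin{proposition}[Limits]
Assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{enumerate}
\item[(i)] If either $k$ or $\tau$ is unbounded, there is no constant-factor approximation, even on a line.
\item[(ii)] If cross edges may cost arbitrarily less than their length, there is no constant-factor approximation, even on a line with $k=2$ and $\tau=1$.
\item[(iii)] For every fixed $\tau>1$, there is no PTAS for $(1,\tau)$-biased costs on the vertex set of a star.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For (i) and (ii), place the vertices of a graph at $1,\dots,N$ on a line.

(i) As in~\cite{SG}, give its edges cost $N$ and its non-edges cost $\gamma N^2+1$. A $\gamma$-approximation then decides Hamiltonicity. These costs are both $(N,1)$-biased and $(1,\gamma N^2+1)$-biased.

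(ii) Let the graph be bipartite, with its sides as the classes. Give its edges cost zero and all other pairs their length. Then $\OPT=0$ exactly when the graph is Hamiltonian, which is NP-hard to decide~\cite{GJ}.

(iii) We may take $\tau$ rational. Place the $n$ points of an instance with distances $1$ and $2$ at the leaves of a star whose edges have length and cost $1/2$. Give pairs at distance $1$ the cost $1$, and pairs at distance $2$ the cost $\tau$. A tour corresponds to a Hamiltonian path on the leaves. If that path has $m$ pairs at distance $2$, the tour costs $n+(\tau-1)m$. A PTAS would therefore minimize $m$ within an additive $\delta n$, for any fixed $\delta>0$. Closing the path gives a tour within $\delta n+2$ of the optimum of the original instance, contradicting~\cite{PY}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:end}

With a fixed number of classes, the TSP retains its PTAS in doubling, planar, and minor-free metrics under arbitrary surcharges between classes. In doubling metrics, it also retains its PTAS under any bounded distortion within the classes.

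Our results do not improve the ratio for arbitrary metrics, where it remains open whether the BTSP with two classes has a $3/2$-approximation. The exponent in Theorem~\ref{thm:main} is very large and depends on $\varepsilon$, so a scheme with a fixed exponent is a natural next goal. Direction-dependent surcharges also need a further idea, because uncrossing reverses a section of the tour.

\end{document}
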